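# The Saturation Horizon of a Sigmoid Neuron on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

### An Exact Spectral Crossover at Radius $2^d/d$ for Random Teacher Directions

## Abstract

Under Gaussian inputs, the population curvature of a sigmoid neuron with sensitivity $\sigma'^p$ and teacher norm $r$ has condition number $\kappa\sim r^2/(2\psi_1(p))$. Eriksson proved this law, gave a spherical version, and observed that it fails for Rademacher inputs when the teacher is a coordinate vector. We determine how far it holds for Rademacher inputs when the teacher direction is uniformly random, $p>0$ is fixed and $d\to\infty$.

Put $\theta=\sqrt{2\pi}\,rd\,2^{-d}$. Along deterministic sequences of radii there are three phases, each holding with probability tending to one. For $r\ge1$ and $\theta\le1$, the relative Löwner distance from the Gaussian matrix has exact order $(\log d)/d+\sqrt\theta$. When $\theta\to\vartheta\in(0,\infty)$, we compute both tangential spectral edges and the bottom eigenvalue. For $p=1$ this gives
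$$
\frac{\kappa}{r^2}\longrightarrow\frac{3\sinh a}{a(a^2+\pi^2)}\,\min_{0<b<\pi}\Big(\frac b{\sin b}+\frac{\vartheta}{1-\cos b}\Big),\qquad a\tanh\frac a2=\vartheta .
$$
When $\theta\to\infty$, $\log(\kappa/r^2)\sim p\theta$. Hence, for $r\to\infty$, the Gaussian law holds with its exact constant if and only if $r=o(2^d/d)$. No direction, random or not, keeps a constant-factor Löwner comparison beyond order $2^d/d$.

The proof also gives a Bai–Yin law for the best $k\sim\gamma d$ solutions of Gaussian number partitioning, for $\gamma\ne1$. With high probability they are linearly independent if $\gamma<1$ and span $\mathbb R^d$ if $\gamma>1$.

**Keywords.** single neuron; Fisher information; Rademacher design; number partitioning; Marchenko–Pastur law.

## 1 Question, answer, and scope

Let $\sigma(s)=(1+e^{-s})^{-1}$, fix $p>0$ and put $h=\sigma'^p$. Let $X$ be uniform on $Q=\{-1,1\}^d$. For a unit vector $u$ write $Z=u\cdot X$ and $P=I-uu^\top$, and define
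$$
H=\mathbb E_X[h(rZ)XX^\top].
$$
This is the logistic Fisher information for $p=1$ and the squared-loss Hessian at the teacher for $p=2$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $\kappa=\lambda_1/\lambda_d$.

For standard Gaussian inputs the same matrix is $H_G=\alpha P+\beta uu^\top$. With $\varphi$ the standard normal density,
$$
\alpha=\frac{\varphi(0)}r\int_{\mathbb R} h(t)e^{-t^2/2r^2}dt,\qquad
\beta=\frac{\varphi(0)}{r^3}\int_{\mathbb R} t^2h(t)e^{-t^2/2r^2}dt .
$$
The ratio $\alpha/\beta$ increases strictly from $1$, and $\alpha/(r^2\beta)\to\int h\big/\!\int t^2h=1/(2\psi_1(p))$, where $\psi_1$ is the trigamma function [1, Theorems 4.1 and 7.2]. In particular,
$$
\alpha\asymp r^2\beta\asymp 1/r,\qquad 1-\beta/\alpha\ge c\qquad(r\ge1). \tag{1}
$$

Eriksson's Rademacher counterexample is $u=e_1$, for which $\kappa=1$ at every radius [1, Section 5]. We ask what happens in a typical direction. Put
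$$
\eta_d=\sqrt{2\pi}\,d\,2^{-d},\qquad \theta=r\eta_d,\qquad
\mathcal E=\|H_G^{-1/2}HH_G^{-1/2}-I\| .
$$
The slab $|u\cdot x|\le\eta_d$ typically contains about $d$ antipodal pairs of vertices. We prove:

1. for every direction, a barrier of order $2^d/d$ for Löwner comparison with $H_G$ (Proposition 2.1);
2. for a uniformly random direction, matching bounds on $\mathcal E$ when $r\ge 1$ and $\theta\le1$ (Theorem 5.2);
3. for a uniformly random direction, the extreme singular values of the $k\sim\gamma d$ pairs nearest the hyperplane $u^\perp$, for $\gamma\ne1$ (Theorem 6.2);
4. for a uniformly random direction, the exact crossover at constant $\theta$ and the exponential growth rate beyond it (Theorems 7.1 and 7.2).

A second-moment argument handles $r\le 2^d/d^{C}$. The substance of the paper is the remaining range. There the matrix depends on as few as order $d$ vertices, which may outnumber the $d-1$ random parameters that select them. All statements concern population matrices, and we prove nothing about estimators.

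**Conventions.** From Section 3 on, $u$ is uniform on $S^{d-1}$ and $d$ is large. "With high probability" means with probability tending to one. *Negligible* means $O(d^{-D})$ for every $D$. Constants $c,C$ may depend on $p$ and on other parameters declared fixed. Matrix norms are operator norms unless marked $F$. We write $J_t=P+tuu^\top$, and we use $4^{-p}e^{-p|s|}\le h(s)\le e^{-p|s|}$ and $|h'|\le ph$.

## 2 A barrier for every direction

**Proposition 2.1 (deterministic barrier).** *Let $d\ge4$, $r\ge1$, $A\ge1$ and $u\in S^{d-1}$. If $A^{-1}H_G\preceq H\preceq AH_G$, then $r\le C_{p,A}2^d/d$.*

*Proof.* Taking traces gives $\mathbb E_Xh(rZ)\le A\alpha$. By (1),
$$\mathbb E_X[(rZ)^2h(rZ)]\le Ar^2\beta\le CA\alpha.$$
So for a large $T=T(p,A)$, the vertices with $|ru\cdot x|>T$ contribute at most $d\alpha/(4A)$ to $\operatorname{tr}H$.

Suppose the other vertices form $N$ antipodal pairs. The subspace orthogonal to them and to $u$ has dimension at least $d-1-N$, and $H\succeq\alpha/A$ on it. Hence $N\ge 3d/4-1\ge d/2$. Therefore $d2^{-d}h(T)\le\mathbb E_Xh(rZ)\le CA/r$. ∎

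## 3 Smoothed sections of the cube

We first study the cube at a resolution $\tau=e^{-\sqrt d}$, which is much coarser than $\eta_d$. Let $\Lambda(z)=\tau^{-1}(1-|z|/\tau)_+$. This probability density has a Fourier transform satisfying
$$0\le\widehat\Lambda(t)\le\min\{1,4/(\tau t)^2\},\qquad 1-\widehat\Lambda(t)\le\tau^2t^2.$$
For a small absolute constant $c_*$, call $u$ *regular* if
$$
\|u\|_4^4\le\frac{64}d,\qquad V(t):=\sum_j\sin^2(tu_j)\ge c_*\min\{t^2,d\}\quad\text{for }|t|\le\tau^{-3}.
$$

**Lemma 3.1 (regular directions).** *The direction $u$ is regular with probability at least $1-e^{-c\sqrt d}$. For fixed $\delta>0$, the integral $\int_{|t|>\log d}\widehat\Lambda(t)e^{-\delta V(t)}dt$ is negligible, uniformly over regular $u$.*

*Proof.* Write $u=G/\|G\|$ with $G$ standard Gaussian. By Gaussian concentration, $\sqrt{d/2}\le\|G\|\le2\sqrt d$ and $\|G\|_4\le2d^{1/4}$ outside probability $e^{-c\sqrt d}$. This gives the first condition. The inequality $\sin^2a\ge a^2-a^4/3$ then gives $V(t)\ge t^2/2$ for $|t|\le\sqrt d/8$.

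For the remaining $t$, the number $\omega=|t|/\|G\|$ lies in $[1/16,\tau^{-3}]$. At a fixed such $\omega$, the sum $\sum_j\sin^2(\omega G_j)$ has mean $\frac d2(1-e^{-2\omega^2})\ge cd$. By Hoeffding's inequality it exceeds half its mean outside probability $e^{-cd}$. It is $2d$-Lipschitz in $\omega$, so a union bound over a grid of $O(\tau^{-3})$ points proves the second condition.

For the integral, split at $\sqrt d$ and $\tau^{-3}$. The three pieces are at most $Ce^{-c\log^2d}$, $2\tau^{-3}e^{-cd}$ and $8\tau$. ∎

**Lemma 3.2 (section moments).** *Uniformly over regular $u$ and $z\in\mathbb R$,*
$$
\mathbb E_X\Lambda(Z-z)=\varphi(z)+O(1/d),\qquad \|\mathbb E_X[\Lambda(Z-z)PX]\|\le C\|u\|_\infty^2,
$$
$$
\mathbb E_X[\Lambda(Z-z)PXX^\top P]=\varphi(z)P+R(z),\qquad\|R(z)\|\le C\|u\|_\infty^2,\quad\|R(z)\|_F\le Cd^{-1/2}.
$$

*Proof.* Use $\Lambda(Z-z)=\frac1{2\pi}\int\widehat\Lambda(t)e^{it(Z-z)}dt$. Every entry of $\mathbb E_Xe^{itZ}$, $\mathbb E_X[e^{itZ}X]$ and $\mathbb E_X[e^{itZ}XX^\top]$ contains at least $d-2$ of the factors $\cos tu_j$. Its modulus is therefore at most $e^{1-V(t)/2}$, and the range $|t|>\log d$ is negligible.

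For $|t|\le\log d$ we have $\max_j|tu_j|=o(1)$. With $a_j=\tan tu_j$, the three expectations equal
$$
\Phi,\qquad i\Phi a,\qquad \Phi\,\big(I-aa^\top+\operatorname{diag}(a_j^2)\big),
$$
where $\Phi=\prod_j\cos tu_j=e^{-t^2/2}(1+O(t^4/d))$. Moreover $\|Pa\|\le\|a-tu\|\le|t|^3\|u\|_\infty^2$. The diagonal matrix has operator norm at most $2t^2\|u\|_\infty^2$ and Frobenius norm at most $2t^2\|u\|_4^2$. Integrate in $t$, using $1/d\le\|u\|_\infty^2\le\|u\|_4^2\le8d^{-1/2}$. ∎

For regular $u$ define the symmetric probability measure
$$
\mu_u(x)=2^{-d}\Lambda(u\cdot x)/\zeta,\qquad \zeta=\mathbb E_X\Lambda(Z)=\varphi(0)+O(1/d).
$$
It is far from uniform, because its component along $u$ is almost zero. The next lemma restores that component by randomly flipping a small fraction of the signs. The result is close enough to uniform to be used on $O(d)$ independent copies at once.

**Lemma 3.3 (restoring the normal component).** *Fix $0<\rho<1$ and let $u$ be regular. Take $x\sim\mu_u$ and an independent standard normal $\xi$ conditioned on $|\xi|\le\log d$. Given $(x,\xi)$, let $y\in Q$ have independent coordinates and mean $\rho(x+\xi u)$. Then the density $f$ of $y$ with respect to the uniform law satisfies*
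$$\|f\|_2^2\le1+C_\rho/d .$$

*Proof.* The prescribed means lie in $[-1,1]$ for large $d$, and
$$f(y)=\mathbb E_{x,\xi}\prod_j\big(1+\rho y_j(x_j+\xi u_j)\big).$$
Fourier inversion gives $\zeta f=\frac1{2\pi}\int\widehat\Lambda(t)\,\mathbb E_\xi f_{t,\xi}\,dt$, where
$$
f_{t,\xi}(y)=\prod_j(\cos tu_j+\rho y_jb_j),\qquad b_j=\xi u_j\cos tu_j+i\sin tu_j .
$$
In $L^2$ of the uniform law,
$$
\|f_{t,\xi}\|_2^2=\prod_j(\cos^2tu_j+\rho^2|b_j|^2)\le e^{\rho^2\xi^2-(1-\rho^2)V(t)} .
$$
Since $\mathbb Ee^{\rho^2\xi^2/2}\le C_\rho$, the range $|t|>\log d$ contributes a function of negligible norm.

Put $\omega=\xi+it$ and $\omega'=\xi'+it'$, with all four real coordinates at most $\log d$ in modulus. Expanding each factor to order $u_j^2$ gives
$$
\begin{aligned}
\langle f_{t,\xi},f_{t',\xi'}\rangle&=\prod_j\big(\cos tu_j\cos t'u_j+\rho^2b_j\overline{b_j'}\big)\\
&=e^{\rho^2\omega\overline{\omega'}-(t^2+t'^2)/2}\Big(1+O\big((|\omega|+|\omega'|)^4/d\big)\Big).
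\end{aligned}
$$
We have $|e^{\rho^2\omega\overline{\omega'}}|\le e^{\rho^2(|\omega|^2+|\omega'|^2)/2}$ and $\rho<1$. Thus the error integrates to $O_\rho(1/d)$, and removing the truncations has negligible cost. It follows that
$$
\zeta^2\|f\|_2^2=\frac1{2\pi}\,\mathbb E\,e^{\rho^2\omega\overline{\omega'}}+O_\rho(1/d),
$$
where the four coordinates are now independent standard normals. The expectation equals $1$ by the mean-value property in $\omega$. Finally, $\zeta^2=1/(2\pi)+O(1/d)$. ∎

Take $\rho=1/2$, so that $\mathbb E[y\mid x]=x/2$. Jensen's and the Cauchy–Schwarz inequalities show that $\mu_u$ is subgaussian:
$$
\mathbb E_{\mu_u}e^{v\cdot x}\le\mathbb Ee^{2v\cdot y}\le2e^{4\|v\|^2}. \tag{2}
$$

## 4 A thin slab is Poisson to logarithmic order

Let $0<\eta\le d^8\eta_d$. We compare two point processes on $Q\times(0,1]$, and call the second coordinate of a point its *mark*.

The *slab process* is
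$$\Xi=\{(x,\,u\cdot x/\eta):0<u\cdot x\le\eta\}.$$
Almost surely it contains one vertex from each antipodal pair in the slab.

The *Poisson model* $\Xi'$ is, given $u$, the Poisson process with intensity $\eta\Lambda(u\cdot x)\,ds$ at each vertex $x$. For regular $u$, its number of points is Poisson with mean $(d\eta/\eta_d)(1+O(1/d))$. Its points are independent with law $\mu_u\otimes\mathrm{Unif}(0,1]$.

A *basic statistic of order $j\ge0$* is a sum over all $j$-tuples of points, with repetition allowed. Its summand is a product of at most $j$ inner products $\langle Px_a,Px_b\rangle$ and a deterministic function of the marks bounded by one. An *admissible statistic* is a deterministic linear combination of basic statistics of order $O(\log d)$ whose coefficients have absolute sum $e^{O(\log^2d)}$. The product of two admissible statistics is admissible.

**Lemma 4.1 (moment transfer).** *For every admissible $\Psi$,*
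$$
\big|\mathbb E\Psi(\Xi)-\mathbb E[\Psi(\Xi');\,u\text{ regular}]\big|\le e^{-c\sqrt d}.
$$

*Proof.* Let $\nu_j$ and $\nu_j'$ be the $j$th factorial moment measures of the two processes, averaged over $u$. We show, for $j\le\log^2d$, that both have mass at most $d^{Cj}$ and that
$$
\|\nu_j-\nu_j'\|_{TV}\le e^{-\sqrt d/2}. \tag{3}
$$

*Independent tuples.* Let $x_1,\dots,x_l$ be linearly independent vertices, $l\le j$, with Gram matrix $\Gamma$. The vector $(u\cdot x_i)_{i\le l}$ has density
$$
g(z)=g(0)\,(1-z^\top\Gamma^{-1}z)_+^{(d-l-2)/2},\qquad g(0)\le d^{l/2}(\det\Gamma)^{-1/2}. \tag{4}
$$
As $\Gamma$ is an integer matrix, $\det\Gamma\ge1$, and so $\|\Gamma^{-1}\|\le(ld)^l$. Hence $g=g(0)(1+O(\tau))$ on $[-\tau,\tau]^l$.

On an independent $j$-tuple, $\nu_j$ has density $\eta^jg(\eta s)$ and $\nu_j'$ has density $\eta^j\int g(z)\prod_i\Lambda(z_i)\,dz$. Both equal $\eta^jg(0)(1+O(\tau))$, since $\eta\le\tau$. These tuples thus have total mass at most $(2^d\eta\sqrt d)^j\le d^{Cj}$, and they contribute $O(\tau d^{Cj})$ to (3).

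*Tuples of rank $l<j$.* An $l$-dimensional subspace contains at most $2^l$ vertices. So each independent $l$-tuple is a basis of at most $2^{j+j^2}$ such tuples. Each has $\nu_j'$-mass at most $(\eta\sqrt d)^l(\eta/\tau)^{j-l}$. Their total $\nu'_j$-mass is at most $e^{O(\log^4d)}\eta/\tau$.

Each has $\nu_j$-mass at most $(\eta\sqrt d)^l$, and this mass is zero if two of its vertices are equal or opposite. Otherwise some combination $\sum_{i\le l}c_ix_i$ of the basis, with at least two nonzero coefficients, is a vertex. The vector $(c_i)$ solves an invertible $l\times l$ system whose coefficients and right side are signs. It therefore has at most $2^{l^2+l}$ possible values.

Fix one of these values, with $c_1c_2\ne0$ say. For any $t$, the four numbers $t\pm c_1\pm c_2$ take at least three values, so they cannot all be $\pm1$. Hence at most a fraction $(3/4)^d$ of $Q^l$ satisfies $\sum c_ix_i\in Q$. The total $\nu_j$-mass of dependent tuples is at most $e^{O(\log^4d)}(3/4)^d$. This proves (3).

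*Conclusion.* In both processes $|\langle Px,Px'\rangle-\langle x,x'\rangle|\le\tau^2$. Replacing the first inner product by the second changes $\mathbb E\Psi$ by at most $\tau^2e^{O(\log^2d)}$, and makes the summands functions of the points alone. Group the tuples by their at most $j^j$ patterns of repetition and apply (3). Finally, $\mathbb E\Psi(\Xi')^2\le e^{O(\log^2d)}$, so Cauchy–Schwarz and Lemma 3.1 remove the irregular directions. ∎

## 5 The Gaussian phase and its exact error

Define
$$
K(\eta)=\mathbb E_X[\mathbf 1_{|Z|\le\eta}XX^\top],\qquad M(\eta)=J_{\sqrt3/\eta}K(\eta)J_{\sqrt3/\eta}.
$$
The Gaussian counterpart of $M$ is $M_G(\eta)=\int_{-\eta}^\eta\varphi(z)(P+3z^2\eta^{-2}uu^\top)\,dz$.

**Proposition 5.1 (all slab widths).** *With high probability, simultaneously for all $\eta>0$,*
$$
\|M(\eta)-M_G(\eta)\|\le C\Big(\eta\,\frac{\log d}d+\sqrt{\eta\eta_d}+\eta_d\Big). \tag{5}
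$$
*In particular, $\|M(\eta)\|\le C(\eta+\eta_d)$.*

*Proof. Narrow slabs.* Let $\eta=\gamma\eta_d$ with $1\le\gamma\le d^8$. Attach the vector $v=Px+\sqrt3\,su$ to a point $(x,s)$. Then
$$
M(\eta)=2\varphi(0)\eta\cdot\frac1{\gamma d}\sum_\Xi vv^\top,\qquad M_G(\eta)=2\varphi(0)\eta\,(I+O(\eta^2)).
$$
In the Poisson model with regular $u$, the vectors $v$ are subgaussian by (2). By Lemma 3.2 their second moment is $\Sigma=I+O(\|u\|_\infty^2)$. Given the number $N$ of points, the subgaussian covariance bound [10, Theorem 5.39 and Remark 5.40] gives
$$
\Big\|\sum vv^\top-N\Sigma\Big\|\le C\big(\sqrt{N(d+t)}+d+t\big)\quad\text{outside probability }2e^{-t}. \tag{6}
$$
Let $k=\lceil\log d\rceil$. The $L^{2k}$ norms of $N-\gamma d$ and of $\|u\|_\infty^2$ are at most $C(\sqrt{k\gamma d}+\gamma)$ and $Ck/d$. Therefore
$$
\mathbb E\Big[\operatorname{tr}\Big(\frac1{\gamma d}\sum_{\Xi'}vv^\top-I\Big)^{2k};\,u\text{ regular}\Big]\le d\,\Big[C\Big(\gamma^{-1/2}+\frac{\log d}d\Big)\Big]^{2k}.
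$$
This trace is admissible, because $\langle v,v'\rangle=\langle Px,Px'\rangle+3ss'$. The right side exceeds $e^{-c\sqrt d}$. Lemma 4.1 and Markov's inequality give (5) at this $\eta$, outside probability $O(d^{-5})$.

*Wide slabs.* Let $\eta\ge d^8\eta_d$. The blocks of $M(\eta)$ are built from the numbers $\mathbb E_X[\psi(Z)b(X)]$. Here $b$ is $X_iX_j$, $X_i$ or $1$, and correspondingly $\psi(z)=(z/\eta)^l\mathbf 1_{|z|\le\eta}$ with $l=0,1,2$. Put $\chi=\psi-\psi*\Lambda$, so that $|\chi|\le2$ and $\|\chi\|_1\le4\eta$.

For $x'\ne\pm x$ the density (4) is $d^2$-Lipschitz. Moving the convolution onto that density gives
$$|\mathbb E_u\chi(u\cdot x)\chi(u\cdot x')|\le8\eta^2\tau d^2.$$
For $x'=\pm x$ the bound is $8\eta$. Hence
$$
\mathbb E_u\big(\mathbb E_X[\chi(Z)b(X)]\big)^2\le16\eta2^{-d}+8\eta^2\tau d^2\le C\eta^2d^{-9}.
$$
Sum over the $O(d^2)$ entries. Outside probability $O(d^{-5})$, replacing each $\psi$ by $\psi*\Lambda$ changes $M(\eta)$ by $O(\eta/d)$. For regular $u$, Lemma 3.2 shows that the smoothed matrix is $M_G(\eta)+O(\eta\|u\|_\infty^2)$. With high probability $u$ is regular and $\|u\|_\infty^2\le C(\log d)/d$.

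*All widths.* A union bound gives (5) on a geometric grid of ratio $1+1/d$ covering $[\eta_d,d]$, which has $O(d^2)$ points. Since $K$ is increasing, between neighbouring grid points $\eta'\le\eta\le\eta''$ we have
$$
J_{\eta'/\eta}M(\eta')J_{\eta'/\eta}\preceq M(\eta)\preceq J_{\eta''/\eta}M(\eta'')J_{\eta''/\eta}.
$$
As $M_G$ is Lipschitz, this interpolation costs $O(\eta/d)$.

For $\eta\ge d$ both matrices have norm at most one. For $\eta<\eta_d$,
$$\|M(\eta)\|\le\|M(\eta_d)\|+3\Pr\nolimits_X(|Z|\le\eta_d)\le C\eta_d,$$
because the probability is at most $\operatorname{tr}M(\eta_d)/(d-1)$. ∎

The profile $h$ is a mixture of slab indicators. Thus
$$
H=\int_0^\infty|h'(t)|K(t/r)\,dt,\qquad
J_rHJ_r=\int_0^\infty|h'(t)|\,J_{t/\sqrt3}M(t/r)J_{t/\sqrt3}\,dt. \tag{7}
$$
The vertices with $|ru\cdot x|>T$ contribute at most the part of the integral over $t>T$. On the event of Proposition 5.1, for all $r$ and $T$,
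$$
\big\|r\,J_r\,\mathbb E_X[\mathbf 1_{|rZ|>T}h(rZ)XX^\top]\,J_r\big\|\le C(1+\theta)e^{-pT/2}. \tag{8}
$$

**Theorem 5.2 (exact order of the Gaussian approximation).** *With high probability, simultaneously for all $r\ge1$,*
$$
\mathcal E\le C_p\Big(\frac{\log d}d+\sqrt\theta+\theta\Big).
$$
*For every deterministic sequence $1\le r\le1/\eta_d$, with high probability,*
$$
\mathcal E\ge c_p\Big(\frac{\log d}d+\sqrt\theta\Big).
$$

*Proof.* Subtract from (7) its Gaussian counterpart and insert (5). Since $J_rH_GJ_r\succeq(c/r)I$ by (1), this gives the upper bound.

All diagonal entries of $H$ are equal, whereas $(H_G)_{jj}=\alpha-(\alpha-\beta)u_j^2$. Comparing two entries and using (1) gives $\mathcal E\ge c(\max_ju_j^2-\min_ju_j^2)$. With high probability this is at least $c(\log d)/d$.

It remains to prove $\mathcal E\ge c\sqrt\theta$ when $((\log d)/d)^2\le\theta\le1$. Take $T=\log^2d$ and $\eta=T/r\le d^2\eta_d$, and set
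$$
W=\frac\theta d\sum_{(x,s)}h(Ts)\,Pxx^\top P,\qquad c_0=\int_0^\infty h,\qquad c_1=\int_0^\infty h^2 .
$$
By (8), for the slab process $W$ differs negligibly from $rPHP/(2\varphi(0))$ with high probability. Also $r\alpha/(2\varphi(0))=c_0+O(r^{-2})$, and $r$ is exponentially large.

Consider the Poisson model, given a regular $u$. Lemma 3.2 gives
$$\|\mathbb EW-c_0P\|_F=O(d^{-1/2})=o(\sqrt{\theta d}).$$
For a centred Poisson sum $Y$ of vectors $a$ with intensity $\lambda$, the cumulant formulas give
$$
\mathbb E\|Y\|^2=\int\|a\|^2d\lambda,\qquad\operatorname{Var}\|Y\|^2=\int\|a\|^4d\lambda+2\iint\langle a,a'\rangle^2d\lambda\, d\lambda .
$$
By (2), $\mathbb E\langle Px,Px'\rangle^4\le Cd^2$. So $\|W-\mathbb EW\|_F^2$ has mean $(1+o(1))c_1\theta d$ and variance $O(\theta^3d+\theta^2)$. Consequently
$$\Psi=\|W-c_0P\|_F^2/(c_1\theta d)\to1\quad\text{in }L^2.$$
The statistic $(\Psi-1)^2$ is admissible, so $\Psi\to1$ in probability for the slab process as well. Hence $\|W-c_0P\|\ge\sqrt{c_1\theta/2}$ with high probability. Since $\mathcal E\ge\|PHP/\alpha-P\|$, the proof is complete. ∎

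The term $\sqrt\theta\asymp\sqrt{rd/2^d}$ is the error that Eriksson's sample complexity $rd/\varepsilon^2$ [1, Section 8] assigns to $2^{d-1}$ independent Gaussian inputs. We next obtain exact constants.

## 6 Spectral edges of a critical slab

Let $\eta/\eta_d\to\gamma\in(0,\infty)$, and fix a continuous $w:[0,1]\to(0,\infty)$. For a configuration of $N$ points $(x_i,s_i)$, put $w_i=w(s_i)$ and define, on $u^\perp$,
$$
W=\frac1d\sum w_iPx_ix_i^\top P,\qquad b=\frac1d\sum w_is_iPx_i,\qquad S=\frac1d\sum w_is_i^2-b^\top W^{-1}b .
$$
Set
$$F(q)=\gamma\int_0^1\frac{w(s)}{1+qw(s)}\,ds-\frac1q .$$
We consider two cases.

- **Tall case, $\gamma>1$.** Let $W_*=W$, $e_-=\sup_{q>0}F(q)>0$ and $e_+=\inf_{-1/\max w<q<0}F(q)$. Let $q_*$ be the unique positive zero of $F$.
- **Flat case, $\gamma<1$ and $w=1$.** Let $W_*$ be the $N\times N$ matrix $(\langle Px_i,Px_j\rangle/d)$, and let $e_\pm=(1\pm\sqrt\gamma)^2$.

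We use two results about matrices with independent entries.

**(A) Classical limits** [11–14]. Let $Y$ be $N\times m$ with independent standard Gaussian or uniform sign entries, where $N/m\to\gamma$. Let $D$ be deterministic and diagonal, with entries in $w([0,1])$ whose empirical law tends to that of $w(s)$ for uniform $s$. Take $Y^\top DY/m$ in the tall case and $YY^\top/m$ in the flat case. Its empirical spectral law converges in probability to a law with support $[e_-,e_+]$, and its extreme eigenvalues converge to $e_\pm$.

In the tall case, [12] identifies the complement of the support with the values of $F$ where $F'>0$. These form $(-\infty,e_-)\cup(e_+,\infty)$. Then [13] excludes outliers in compact subsets of $(0,\infty)$, and [14] keeps the spectrum away from $0$ and $\infty$.

**(B) Spectrum universality** [15]. Let $L=L_0+\sum_iL_i$ be an $n\times n$ self-adjoint matrix, with $L_0$ deterministic and the $L_i$ independent, centred, self-adjoint and of norm at most $R$. Put
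$$\varsigma^2=\|\mathbb E(L-L_0)^2\|,\qquad \varsigma_*^2=\sup_{\|v\|=\|v'\|=1}\mathbb E|\langle v,(L-L_0)v'\rangle|^2.$$
Outside probability $ne^{-t}$, the spectra of $L$ and of the Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt)$.

**Proposition 6.1 (critical slab).** *For the slab process, $N/d\to\gamma$ in probability. In both cases the extreme eigenvalues of $W_*$ converge in probability to $e_\pm$. In the tall case,*
$$
S\to S_*:=\gamma\int_0^1\frac{s^2w(s)}{1+q_*w(s)}\,ds\quad\text{in probability.}
$$

*Proof.* The first claim follows from Lemma 4.1 applied to $(N/d-\gamma)^2$. For the rest, consider three properties:

(i) For each $\epsilon>0$, the spectrum of $W_*$ lies in $[e_--\epsilon,e_++\epsilon]$ outside negligible probability.

(ii) The moments of the empirical spectral law of $W_*$ converge in probability to those of the law in (A).

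(iii) In the tall case, $S\to S_*$ in probability.

We prove them for uniform signs, then for the Poisson model, and then pass to the slab.

In the Poisson model with regular $u$, outside negligible probability,
$$\sup_{0\le t\le1}\big|d^{-1}\#\{i:s_i\le t\}-\gamma t\big|\le d^{-1/4}+|\eta/\eta_d-\gamma|.$$
In Steps 1 and 2 we fix any sequence of regular directions and of marks for which this supremum tends to zero. Since the sequence is arbitrary, the conclusions are uniform on the displayed event.

Let the columns of $U$ be an orthonormal basis of $u^\perp$, and let $D=\operatorname{diag}(w_i)$. For an $N\times d$ matrix $Y$ whose rows play the role of the $x_i$, put $A_Y=d^{-1/2}D^{1/2}YU$. Then $W_*$ is $A_Y^\top A_Y$ or $A_YA_Y^\top$.

*Step 1: uniform signs.* If $Y$ is Gaussian, so is $YU$. Then (i) follows from (A) and Gaussian concentration of the extreme singular values.

For a uniform sign matrix $Y$, apply (B) to
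$$
L=\begin{pmatrix}-I&A_Y^\top\\A_Y&I\end{pmatrix},
$$
with $R,\varsigma_*=O(d^{-1/2})$, $\varsigma=O(1)$ and $t=\log^2d$. The negative spectrum of $L$ is that of $-(I+A_Y^\top A_Y)^{1/2}$. Its positive spectrum is that of $(I+A_YA_Y^\top)^{1/2}$. The two parts are separated by $(-1,1)$, so (i) follows. Property (ii) follows from (A), interlacing and (i).

For (iii) we use the standard leave-one-out computation. Let $\Pi$ be the projection onto the column space of $A_Y$, and let $z_i=s_i\sqrt{w_i}$. Then $S=z^\top(I-\Pi)z/d$. Flipping the rows of $Y$ by independent signs preserves its law and conjugates $\Pi$ by those signs. As $\|\Pi\|_F^2\le d$, this gives
$$
S=\frac1d\sum_iw_is_i^2(1-\Pi_{ii})+O_{\Pr}(d^{-1/2}).
$$
Let $y_i$ be row $i$ of $YU$, and let $W_{-i}$ be $W$ without its $i$th term. By (i) and a union bound, all $W_{-i}\succeq e_-/2$ outside negligible probability. The Sherman–Morrison formula gives
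$$1-\Pi_{ii}=(1+w_iy_i^\top W_{-i}^{-1}y_i/d)^{-1}.$$
For symmetric $B$, the form $y_i^\top By_i$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2$. Also $\operatorname{tr}W_{-i}^{-1}-\operatorname{tr}W^{-1}=O(1)$ on the event above. With $\hat q=d^{-1}\operatorname{tr}W^{-1}$, and since the terms are bounded,
$$
\frac1d\sum_i\Big|1-\Pi_{ii}-\frac1{1+w_i\hat q}\Big|\to0\quad\text{in probability.}
$$
Now $\sum_i\Pi_{ii}=d-1$ yields $d^{-1}\sum_iw_i\hat q/(1+w_i\hat q)\to1$. Strict monotonicity gives $\hat q\to q_*$, which proves (iii).

*Step 2: the Poisson model.* Let $\mathbf X$ have rows $x_i\sim\mu_u$, and fix $\rho\in[1/2,1)$. Apply Lemma 3.3 independently to each row to obtain a sign matrix $Y$. Its density with respect to the uniform law has second moment at most $(1+C_\rho/d)^N=O_\rho(1)$. By Cauchy–Schwarz, (i)–(iii) hold for this $Y$.

Write $Y=\rho(\mathbf X+\boldsymbol\xi u^\top)+\Delta$. Given $\mathbf X$ and $\boldsymbol\xi$, the entries of $\Delta$ are independent, centred and bounded by $2$. Their variances are at most $3(1-\rho)$ for large $d$. A Gaussian matrix with these variances has expected norm at most $\sqrt{3(1-\rho)}(\sqrt N+\sqrt d)$. Gaussian concentration and (B), applied to the self-adjoint dilation of $\Delta/\sqrt d$, give $\|\Delta\|\le C\sqrt{(1-\rho)d}$ outside negligible probability.

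Since $u^\top U=0$, we have $YU=\rho\mathbf XU+\Delta U$. Hence, outside negligible probability,
$$\|A_{\mathbf X}-A_Y\|\le C\sqrt{1-\rho},$$
with $C$ independent of $\rho$. The extreme eigenvalues and spectral moments are Lipschitz in $A_Y$ on bounded sets. So is $S$ while $W\succeq e_-/4$. Taking $\rho$ close to $1$ proves (i)–(iii) in the Poisson model, uniformly over regular $u$.

*Step 3: the slab.* By (6), in the Poisson model with regular $u$, both $\|W_*\|$ and $N/d$ have $L^l$ norm at most $C$ for all $l\le d$.

Write $[e_-,e_+]=[e_0-\ell,e_0+\ell]$. Fix $\epsilon>0$ and a constant $\Theta$, and let $k=\lceil\Theta\log d\rceil$. Both $C^{2k}$ and $(\ell+\epsilon)^{-2k}$ are at most polynomial in $d$. So (i) and Cauchy–Schwarz give
$$
\mathbb E[\operatorname{tr}(W_*-e_0I)^{2k};\,u\text{ regular}]\le2d(\ell+\epsilon)^{2k}
$$
in the Poisson model. This trace is admissible. Its term of degree zero is a multiple of $d-1$ in the tall case and of $N$ in the flat case. By Lemma 4.1, for the slab process,
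$$
\Pr(\|W_*-e_0I\|>\ell+2\epsilon)\le3d\Big(\frac{\ell+\epsilon}{\ell+2\epsilon}\Big)^{2k}.
$$
This tends to zero when $\Theta$ is large, so there are no outliers.

In the Poisson model, each $d^{-1}\operatorname{tr}W_*^j$ converges in probability and is bounded in $L^4$. It therefore converges in $L^2$. Its squared deviation from the limit is admissible, so (ii) holds for the slab. Both edges are thus attained.

Finally, in the tall case choose a polynomial $\mathcal P$ within $\epsilon$ of $1/t$ on $[e_-/2,2e_+]$. Let $S_{\mathcal P}$ be $S$ with $\mathcal P(W)$ in place of $W^{-1}$. In both processes, $|S_{\mathcal P}-S|\le\epsilon\|b\|^2\le C\epsilon$ with high probability. In the Poisson model with regular $u$, $S_{\mathcal P}$ is bounded in $L^4$, so
$$\limsup\mathbb E(S_{\mathcal P}-S_*)^2\le C\epsilon^2.$$
This square is admissible, so the same bound holds for the slab. Apply Chebyshev's inequality and let $\epsilon\downarrow0$. ∎

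List the vertices with $u\cdot x>0$ as $x^{(1)},x^{(2)},\dots$ in increasing order of $u\cdot x$. Because $u$ is a normalized Gaussian vector, these are the best, second best, and subsequent solutions of number partitioning with independent Gaussian weights.

**Theorem 6.2 (Bai–Yin law for the best partitions).** *Let $k/d\to\gamma\in(0,\infty)\setminus\{1\}$. Consider the matrix with rows $Px^{(i)}/\sqrt d$, $i\le k$. Its largest singular value and its $\min\{k,d-1\}$th singular value converge in probability to*
$$1+\sqrt\gamma\qquad\text{and}\qquad|1-\sqrt\gamma| .$$
*With high probability, $x^{(1)},\dots,x^{(k)}$ are linearly independent if $\gamma<1$, and they span $\mathbb R^d$ if $\gamma>1$.*

*Proof.* With high probability, this set of vertices lies between the slab processes of widths $(\gamma\pm\epsilon)\eta_d$. In each of the two cases, both singular values are monotone under adding rows. Apply Proposition 6.1 with $w=1$, for which $e_\pm=(1\pm\sqrt\gamma)^2$, and let $\epsilon\downarrow0$.

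For $\gamma<1$ the projections $Px^{(i)}$ are independent, and hence so are the vertices. For $\gamma>1$, both $W$ and its Schur complement $S$ are positive on the smaller slab, so its vertices span $\mathbb R^d$. ∎

## 7 The crossover and the exponential phase

For $\vartheta>0$ put
$$
F_\vartheta(q)=\int_0^\infty\frac{h(s)}{1+qh(s)}\,ds-\frac\vartheta q .
$$
On $(0,\infty)$, the function $qF_\vartheta(q)$ increases from $-\vartheta$ to $\infty$. Let $q_\vartheta$ be its zero, and define
$$
E_+=\inf_{-4^p<q<0}F_\vartheta(q),\qquad E_-=\sup_{q>0}F_\vartheta(q),\qquad B=\int_0^\infty\frac{s^2h(s)}{1+q_\vartheta h(s)}\,ds .
$$
All three are positive and finite.

**Theorem 7.1 (exact crossover).** *Let $r$ be a deterministic sequence with $r\eta_d\to\vartheta\in(0,\infty)$. Then, in probability,*
$$
\big(r\lambda_1,\ r\lambda_{d-1},\ r^3\lambda_d\big)\to2\varphi(0)\,(E_+,\,E_-,\,B),\qquad\frac\kappa{r^2}\to\frac{E_+}B .
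$$
*For $p=1$, let $a>0$ solve $a\tanh(a/2)=\vartheta$. Then*
$$
2B=\frac{a(a^2+\pi^2)}{3\sinh a},\qquad 2E_+=\min_{0<b<\pi}\Big(\frac b{\sin b}+\frac\vartheta{1-\cos b}\Big).
$$

*Proof.* Let $\widetilde H=\frac r{2\varphi(0)}J_rHJ_r$. Fix $T>\vartheta$, and take $\eta=T/r$, $\gamma=T/\vartheta$ and $w(s)=h(Ts)$. In the decomposition $u^\perp\oplus\mathbb Ru$, the vertices with $|ru\cdot x|\le T$ contribute to $\widetilde H$ the matrix
$$
r\eta_d\begin{pmatrix}W&Tb\\Tb^\top&T^2d^{-1}\sum w_is_i^2\end{pmatrix}.
$$
By Proposition 6.1, its tangential edges and Schur complement converge. The limits are the versions of $E_\pm$ and $B$ in which all integrals stop at $T$.

As $T\to\infty$, the truncated $F_\vartheta$ converges uniformly on $\{q>-4^p,\ q\ne0\}$. So these limits tend to $E_\pm$ and $B$. By (8), the omitted part of $\widetilde H$ has norm $O(e^{-pT/2})$, and $\widetilde H$ is bounded. The Schur complement is Lipschitz on bounded matrices whose tangential block is at least $E_-/2$. Hence the tangential block of $\widetilde H$ has edges tending to $E_\pm$, and its Schur complement $\widetilde S$ tends to $B$. In particular, $\widetilde H^{-1}$ is bounded with high probability.

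Now $\frac r{2\varphi(0)}H=J_{1/r}\widetilde HJ_{1/r}$ is within $O(1/r)$ of $P\widetilde HP$. Weyl's inequality gives the limits for $\lambda_1$ and $\lambda_{d-1}$. The inverse matrix is
$$J_r\widetilde H^{-1}J_r=r^2\big(\widetilde S^{-1}uu^\top+O(1/r)\big),$$
which gives the limit for $\lambda_d$.

For $p=1$ we have $h/(1+qh)=(2\cosh s+2+q)^{-1}$. Use the classical integral
$$
\int_0^\infty\frac{\cos ts}{\cosh s+\cosh a}\,ds=\frac{\pi\sin at}{\sinh a\,\sinh\pi t}.
$$
With $q=2\cosh a-2$, its value at $t=0$ gives
$$2F_\vartheta(q)=\frac a{\sinh a}-\frac\vartheta{\cosh a-1},$$
which vanishes when $a\tanh(a/2)=\vartheta$. Its $t^2$ coefficient gives $B$. The substitution $a=ib$ covers $-4<q<0$ and gives $E_+$. ∎

For $p=1$ and $\vartheta\downarrow0$, the ratio $E_+/B$ tends to $3/\pi^2$, the Gaussian constant. For large $\vartheta$ it grows exponentially. The next theorem shows that exponential growth persists at all larger radii.

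**Theorem 7.2 (exponential phase).** *Fix $0<\epsilon<1$. There are $c,C>0$, depending only on $p$ and $\epsilon$, such that with high probability, simultaneously for all $r\ge1/\eta_d$,*
$$
c\,\eta_d^{-2}e^{(1-\epsilon)p\theta}\le\kappa\le C\,\eta_d^{-2}e^{(1+\epsilon)p\theta}.
$$
*In particular, $\log(\kappa/r^2)/\theta\to p$ in probability whenever $\theta\to\infty$.*

*Proof.* Let $\delta=\epsilon/2$. Every event used below has high probability and does not depend on $r$.

Theorem 5.2 and (1) give $\lambda_1\le C\theta/r=C\eta_d$. Some vertex satisfies $0<u\cdot x\le\delta\eta_d$, so
$$\lambda_1\ge2^{1-d}d\,h(\delta\theta)\ge c\eta_de^{-p\delta\theta}.$$

The tall case of Proposition 6.1, with $w=1$ and $\eta=(1+\delta)\eta_d$, gives $M(\eta)\succeq c\eta_dI$. Hence $K(\eta)\succeq c\eta_d^3I$. Since $H\succeq h(r\eta)K(\eta)$,
$$\lambda_d\ge c\eta_d^3e^{-p(1+\delta)\theta}.$$

Next apply the flat case with $\gamma=1-\delta$. The matrix with rows $Px_i$ has full row rank and least singular value at least $c\sqrt d$. The vector $(u\cdot x_i)_i$ has norm at most $\sqrt d\,\eta_d$. So there is $z\perp u$ with $\|z\|\le C\eta_d$ and $z\cdot x_i=u\cdot x_i$ for all $i$.

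The vector $v=u-z$ has norm at least one, and $v^\top K(\eta)v=0$ for $\eta\le(1-\delta)\eta_d$. For larger $\eta$, Proposition 5.1 gives
$$v^\top K(\eta)v\le\|M(\eta)\|(\|z\|^2+\eta^2/3)\le C\eta^3.$$
By (7), for $\theta\ge1$,
$$
\lambda_d\le C\int_{(1-\delta)\theta}^\infty|h'(t)|(t/r)^3dt\le C\eta_d^3e^{-p(1-\delta)\theta}.
$$
Dividing the bounds on $\lambda_1$ and $\lambda_d$ proves the first claim. The second follows from $\eta_d^{-2}=r^2/\theta^2$. ∎

**Corollary 7.3 (range of the Gaussian law).** *Let $r=r_d\to\infty$ be deterministic. Then $\kappa/r^2\to1/(2\psi_1(p))$ in probability if and only if $r=o(2^d/d)$.*

*Proof.* If $\theta\to0$, then $\mathcal E\to0$ by Theorem 5.2, so $\kappa\sim\alpha/\beta$. Otherwise pass to a subsequence on which $\theta\to\vartheta\in(0,\infty]$. For finite $\vartheta$ we have $E_+>\int_0^\infty h$ and $B<\int_0^\infty s^2h$, so Theorem 7.1 gives a strictly larger limit. For $\vartheta=\infty$, Theorem 7.2 gives $\kappa/r^2\to\infty$. ∎

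## 8 Relation to earlier work

| Earlier result | Result here | Difference |
|---|---|---|
| Gaussian and spherical saturation laws, and failure on the cube at $u=e_1$ [1] | Theorems 5.2, 7.1 and 7.2 | Exact range of the law in a random direction, and its replacement outside that range |
| Gaussian-like guarantees for i.i.d. coordinates up to $r=O(\sqrt d)$ in diffuse directions [2] | Curvature asymptotics up to and beyond $2^d/d$ | Sharp scale and constants, for the population matrix only |
| Poisson energies and vanishing overlaps for a fixed number of best partitions [5, 7] | Proposition 6.1 and Theorem 6.2 | Order $d$ partitions jointly, with spectral edges and a spanning threshold |
| Spectra of weighted covariance matrices of independent samples [11–14, 16] | The same limiting formulas on the cube | The rows are selected by one random direction and are dependent |

Chardon, Lerasle and Mourtada [2, Section 9.4] use the Klartag–Sodin theorem [3] to verify their one-dimensional condition down to scale $1/d$ in typical directions. They ask for the typical scale of their two-dimensional margin condition. Proposition 5.1 and Theorem 6.2 locate the scale for its second-moment analogue. We do not prove the margin condition itself.

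The size of the optimal partition is due to Karmarkar, Karp, Lueker and Odlyzko [4]. The local random-energy picture was developed in [5–7], and Concetti and Franchini [8] treat energy statistics of randomly thinned linear Hamiltonians. Lemma 4.1 follows [5, 7] in using factorial moments and in separating independent from dependent tuples. Its $(3/4)^d$ estimate is an elementary form of Odlyzko's bound [9].

The trace method and the noise operator [18] are standard. The leave-one-out calculation in Step 1 is of the kind used in [17]. The ingredients we add are the comparison with a Poisson model on a smoothed section, and the $O(1/d)$ bound of Lemma 3.3, which reduces that model to independent signs.

## 9 Limitations and the next problem

Apart from Proposition 2.1, the results need a uniformly random direction and large $d$, and we give no convergence rate in Theorem 7.1. The lower bound in Theorem 5.2 is proved along each deterministic sequence of radii. The upper bound there, and Theorem 7.2, hold simultaneously in $r$.

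Theorem 6.2 excludes $\gamma=1$, where the spectrum has no gap at zero for our moment argument to use. We therefore do not prove that exactly the first $d$ partitions are linearly independent. For the same reason, it remains open whether Eriksson's limiting angle law [1, Theorem 8.5] holds on the cube with $n=2^{d-1}$.

## References

[1] L. Eriksson, *The Schwarzian Bridge in a Single Sigmoid Neuron*, preprint, August 2026.

[2] H. Chardon, M. Lerasle and J. Mourtada, *Finite-sample performance of the maximum likelihood estimator in logistic regression*, arXiv:2411.02137v3 (2026).

[3] B. Klartag and S. Sodin, *Variations on the Berry–Esseen theorem*, Theory Probab. Appl. 56 (2012), 403–419.

[4] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, *Probabilistic analysis of optimum partitioning*, J. Appl. Probab. 23 (1986), 626–645.

[5] C. Borgs, J. Chayes and B. Pittel, *Phase transition and finite-size scaling for the integer partitioning problem*, Random Structures Algorithms 19 (2001), 247–288.

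[6] H. Bauke, S. Franz and S. Mertens, *Number partitioning as a random energy model*, J. Stat. Mech. (2004), P04003.

[7] C. Borgs, J. Chayes, S. Mertens and C. Nair, *Proof of the local REM conjecture for number partitioning I: Constant energy scales*, Random Structures Algorithms 34 (2009), 217–240.

[8] F. Concetti and S. Franchini, *REM universality for linear random energy*, arXiv:2604.06122 (2026).

[9] A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A 47 (1988), 124–133.

[10] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press (2012), arXiv:1011.3027.

[11] V. A. Marchenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR-Sb. 1 (1967), 457–483.

[12] J. W. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, J. Multivariate Anal. 54 (1995), 295–309.

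[13] Z. D. Bai and J. W. Silverstein, *No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices*, Ann. Probab. 26 (1998), 316–345.

[14] Z. D. Bai and Y. Q. Yin, *Limit of the smallest eigenvalue of a large dimensional sample covariance matrix*, Ann. Probab. 21 (1993), 1275–1294.

[15] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal. 34 (2024); arXiv:2201.05142, Section 2.2.1.

[16] Y. M. Lu and G. Li, *Phase transitions of spectral initialization for high-dimensional nonconvex estimation*, arXiv:1702.06435.

[17] N. El Karoui, *High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation*, Ann. Statist. 38 (2010), 3487–3566.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).
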